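# A SHORT PROOF OF THE ORDER ONE ERROR ESTIMATE FOR THE EULER DISCRETIZATION OF OPTIMAL CONTROL PROBLEMS WITH FIRST-ORDER STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnans and Festa showed that, under either of two sets of second order hypotheses, the Euler discretization of an optimal control problem with first-order state constraints converges with order one in the $L^\infty$ norm. We give a short, elementary proof of their theorem.

We assume $C^{2,1}$ data, a strictly feasible initial state, a continuous optimal control, independence of the active constraints, and the strengthened Legendre–Clebsch condition. We also assume that the Hessian of the Lagrangian is positive on the directions tangent to each constraint on the support of its multiplier. Each of their two sets of hypotheses implies this, so one argument covers both. It applies to every sufficiently fine mesh, to any finite number of constraints, and to any structure of the contact set.

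**Key words.** Optimal control, state constraints, Euler discretization, rate of convergence, strong metric subregularity.

**AMS subject classifications.** 49M25, 49K40, 65L70.

## 1. Introduction, discussion of literature

A direct method replaces an optimal control problem by a nonlinear program, and one wants to know how far apart their solutions are. With pure state constraints, second order conditions control the error in $L^2$, while the data can be linearized only in $L^\infty$. Moreover, the multipliers are measures.

For first-order constraints and the Euler scheme with maximal step $\bar h$, Dontchev and Hager [6] proved an error bound $O(\bar h)$ in $L^2$ and $O(\bar h^{2/3})$ in $L^\infty$. For perturbations of the continuous problem, they had obtained a tight $L^\infty$ estimate under an additional regularity assumption on the constraints [5]. Malanowski [13] weakened the second order condition of that stability theory by taking the strongly active constraints into account.

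The bound $O(\bar h)$ in $L^\infty$ is due to Bonnans and Festa [1, Theorem 2.6], and we know of no other proof of it. They join the discrete problem to a sampling of the continuous solution by a homotopy, and bound the derivative of the solution along the path. Their argument uses:

- Lipschitz regularity of the continuous solution and of the discrete ones;
- Robinson's strong regularity and Jittorntrum's differentiability theorem;
- a uniform surjectivity result for the linearized constraints;
- in one of the two cases, the stability of boundary arcs.

The proof below needs none of these. We regard a discrete solution as an approximate solution of the *continuous* optimality system, and prove one a priori estimate for such objects. This is the viewpoint of strong metric subregularity; see [4, 10]. We keep the homotopy idea of [1], but only for a connectedness argument giving existence. Apart from real analysis, we use only the textbook optimality conditions of nonlinear programming.

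The passage from $L^2$ to $L^\infty$ rests on the convexity of an explicit function, a maximum over orthogonal projections. It is modelled on the Lyapunov functions used for polyhedral hysteresis operators by Krasnosel'skii and Pokrovskii [11] and Krejčí [12]. A related device for the Skorokhod problem is due to Dupuis and Ishii [7].

The proof also gives more than the original statement. It treats vector constraints without the strong second order condition, a case left open in [1, §1], and it puts no restriction on the ratios of the time steps.

**1.1. Structure of the paper.** Section 2 contains the hypotheses and the main result, Theorem 2.4. In Section 3 we deduce it from the a priori estimate, Proposition 3.2. Section 4 gives a pointwise bound for a model system with constant coefficients. Section 5 uses this bound to prove the proposition.

**1.2. Notations.** Vectors are columns, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_s$ is the $L^s$ norm, and $\|w\|_{1,\infty}:=\|w\|_\infty+\|\dot w\|_\infty$. Functions of bounded variation (BV) are taken right-continuous. Integrals without limits are over $(0,T]$. If $\xi$ is BV with $\xi(T)=0$, and $\psi$ is absolutely continuous, then

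$$\int_{(t,T]}\psi\,d\xi=-\psi(t)\xi(t)-\int_t^T\dot\psi\,\xi\,ds,\qquad \Big|\int_{(t,T]}\psi\,d\xi\Big|\le\big(\|\psi\|_\infty+\|\dot\psi\|_1\big)\|\xi\|_\infty. \tag{1.1}$$

The constants $C$, and those implied by $O(\cdot)$, never depend on the mesh.

## 2. The continuous problem and its discretization

For $u\in L^\infty(0,T;\mathbb R^m)$ and $y\in W^{1,\infty}(0,T;\mathbb R^n)$, consider

$$(\mathcal P)\qquad \text{Minimize }\phi(y(T))\quad\text{subject to}\quad \dot y=f(u,y),\quad y(0)=y_0,\quad g_i(y(t))\le0,\ \ t\in[0,T],\ i=1,\dots,r.$$

Hypotheses (A0)–(A5) below are those of [1].

**(A0)** The mappings $\phi,f,g$ are $C^2$ with locally Lipschitz second derivatives, and $g_i(y_0)<0$ for all $i$.

**(A1)** $(\bar u,\bar y)$ is a local solution of $(\mathcal P)$, and $\bar u$ is continuous on $[0,T]$.

Along this trajectory set

$$A:=f_y(\bar u,\bar y),\quad B:=f_u(\bar u,\bar y),\quad G:=g'(\bar y),\quad E:=GB,\quad \bar\gamma:=g(\bar y).$$

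The functions $G$ and $\bar\gamma$ are $C^1$. We write $G_i$ and $E_i$ for the rows of $G$ and $E$.

**(A2)** For each $t\in[0,T]$, the rows $E_i(t)$ such that $\bar\gamma_i(t)=0$ are linearly independent.

**2.1. Optimality conditions.** Let $H[p](u,y):=p\cdot f(u,y)$, and let $H''$ be its Hessian with respect to $(u,y)$. Derivatives of $H$ written without arguments are evaluated at $(\bar p,\bar u,\bar y)$. A costate and a multiplier are BV functions $\bar p,\bar\eta$, with $\bar\eta(T)=0$, such that

$$\bar p(t)=\nabla\phi(\bar y(T))+\int_t^TA^\top\bar p\,ds+\int_{(t,T]}G^\top d\bar\eta,\qquad B^\top\bar p=0\ \text{ a.e.},\qquad d\bar\eta_i\ge0,\quad\bar\gamma_i\,d\bar\eta_i=0. \tag{2.1}$$

**(A3)** There are such $\bar p,\bar\eta$, and $\alpha>0$, with $R:=H_{uu}\ge\alpha I$ a.e.

LEMMA 2.1. *Assume (A0)–(A3). Then $\bar p$ and $\bar\eta$ are uniformly continuous on $[0,T)$. With $R(T)$ defined as a left limit, the matrix*

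$$M(t):=E(t)R(t)^{-1}E(t)^\top+\operatorname{diag}\big(|\bar\gamma_i(t)|\big) \tag{2.2}$$

*is continuous and positive definite on $[0,T]$.*

*Proof.* Let $\lambda$ be the jump of $\bar\eta$ at $t\in(0,T)$. The jump of $\bar p$ is $-G(t)^\top\lambda$, so $B^\top\bar p=0$ gives $E(t)^\top\lambda=0$. Also $\lambda_i=0$ when $\bar\gamma_i(t)<0$. Hence $\lambda=0$ by (A2). Since BV functions have a left limit at $T$, the continuity statements follow. Finally, $\lambda\cdot M(t)\lambda=0$ implies the same two conditions on $\lambda$, hence $\lambda=0$. □

*Remark.* In [1] the multiplier is written $d\bar\eta=\nu\,dt$. We keep the measure because it may have an atom at $T$. This happens when minimizing $\frac12\int_0^1u^2dt-2y(1)$ subject to $\dot y=u$, $y(0)=0$, $y\le1$, where $\bar u=1$ and $d\bar\eta$ is the unit mass at $1$.

**2.2. Second order conditions.** For $v\in L^2(0,T;\mathbb R^m)$, let $z=z[v]$ solve $\dot z=Az+Bv$, $z(0)=0$, and set

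$$\Omega(v):=\int H''(v,z)^2\,dt+\sum_i\int g_i''(\bar y)(z)^2\,d\bar\eta_i+\phi''(\bar y(T))(z(T))^2.$$

In [1] one of the following is assumed.

**(A4)** $\Omega(v)\ge\alpha\|v\|_2^2$ for all $v\in L^\infty$, and the ratios of consecutive time steps are bounded above and below.

**(A5)** $r=1$, the time step is constant, the contact set $\{\bar\gamma=0\}$ is a finite union of closed intervals of positive length, and the density of $d\bar\eta$ is uniformly positive on them. Moreover, $\Omega(v)\ge\alpha\|v\|_2^2$ whenever $Gz=0$ on the contact set and $\phi'(\bar y(T))z(T)=0$.

We need only:

**(A6)** $\Omega(v)>0$ for every nonzero $v\in L^2$ such that $G_iz[v]=0$ on the support of $d\bar\eta_i$, $i=1,\dots,r$.

LEMMA 2.2. *Under (A0)–(A3), each of (A4) and (A5) implies (A6).*

*Proof.* For (A4), use the density of $L^\infty$ in $L^2$. Under (A5), the support of $d\bar\eta$ is the contact set. If $Gz$ vanishes there, integrating $d(\bar p\cdot z)$ gives $\phi'(\bar y(T))z(T)=-\int Gz\,d\bar\eta=0$. Hence $\Omega(v)\ge\alpha\|v\|_2^2$. □

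The next lemma is a classical argument on Legendre forms, due to Hestenes [9].

LEMMA 2.3. *Under (A0)–(A3) and (A6), there are $K,\beta>0$ such that*

$$\Omega_K(v):=\Omega(v)+K\sum_i\int(G_iz)^2d\bar\eta_i\ \ge\ \beta\|v\|_2^2\qquad\text{for all }v\in L^2.$$

*Proof.* Otherwise there are $v_j$ with $\|v_j\|_2=1$ and $\Omega_j(v_j)<1/j$. Along a subsequence, $v_j\rightharpoonup v$ and $z[v_j]\to z[v]$ uniformly. Since $\Omega(v_j)$ is bounded, $G_iz[v]=0$ on the support of $d\bar\eta_i$.

All terms of $\Omega(v_j)$ pass to the limit except $\int v_j\cdot Rv_j\,dt$, which is weakly lower semicontinuous. So $\Omega(v)\le0$, and $v=0$ by (A6). But then $\Omega(v_j)\ge\alpha+o(1)$, a contradiction. □

**2.3. Discrete version.** Given a mesh $0=t_0<\dots<t_N=T$, set $h_k:=t_{k+1}-t_k$ and $\bar h:=\max_kh_k$. The discrete problem is

$$(\mathcal P_d)\qquad\text{Minimize }\phi(y_N)\quad\text{subject to}\quad g(y_k)\le0,\quad k=1,\dots,N.$$

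Its unknown is $u=(u_0,\dots,u_{N-1})$, and the states are given by

$$y_{k+1}=y_k+h_kf(u_k,y_k). \tag{2.3}$$

For $\mu=(\mu_1,\dots,\mu_N)\in\mathbb R^{rN}$ and $\mu_0:=0$, define $\eta_k:=-\sum_{j\ge k}\mu_j$ and

$$p_N=\nabla\phi(y_N)+g'(y_N)^\top\mu_N,\qquad p_k=p_{k+1}+h_kf_y(u_k,y_k)^\top p_{k+1}+g'(y_k)^\top\mu_k. \tag{2.4}$$

(In the notation of [1], $\mu_k=h_k\nu_k$.) The gradient with respect to $u_k$ of the Lagrangian $\phi(y_N)+\sum_j\mu_j\cdot g(y_j)$ is $h_kf_u(u_k,y_k)^\top p_{k+1}$.

With a pair $(u,\mu)$ we associate functions of time $X(u,\mu)=(u,y,p,\eta)$. The state $y$ is the piecewise affine interpolant of the $y_k$, and

$$(u,p,\eta):=(u_k,p_{k+1},\eta_{k+1})\ \text{ on }[t_k,t_{k+1}),\qquad p(T):=\nabla\phi(y_N),\quad\eta(T):=0.$$

Thus $d\eta$ consists of the masses $\mu_k$ at the points $t_k$. For any quadruple $X$ of functions, let

$$D(X):=\|u-\bar u\|_\infty+\|y-\bar y\|_\infty+\|p-\bar p\|_\infty+\|\eta-\bar\eta\|_\infty.$$

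**2.4. Main result.**

THEOREM 2.4. *Assume (A0)–(A3), and any one of (A4), (A5), (A6). There are $h^*,C>0$ such that, for every mesh with $\bar h\le h^*$, problem $(\mathcal P_d)$ has a strict local solution $(u^h,y^h)$, with costate $p^h$ and multiplier $\eta^h$, satisfying*

$$\|u^h-\bar u\|_\infty+\|y^h-\bar y\|_\infty+\|p^h-\bar p\|_\infty+\|\eta^h-\bar\eta\|_\infty\le C\bar h. \tag{2.5}$$

The estimate contains the corresponding one at the nodes. Indeed, letting $t\uparrow t_k$ compares $(p_k,\eta_k)$ with $(\bar p,\bar\eta)(t_k-)$, and the left limit matters only at $T$. Also $p_0=p_1+O(\bar h)$ and $\eta_0=\eta_1$.

By Lemma 2.2, we may assume (A0)–(A3) and (A6) from now on.

## 3. Homotopy path

**3.1. Approximate extremals.**

DEFINITION 3.1. *Let $u$ be bounded and measurable, $y$ Lipschitz with $y(0)=y_0$, and $p,\eta$ BV with $\eta(T)=0$. We call $X=(u,y,p,\eta)$ a $\delta$-extremal if, for some Lipschitz function $\gamma:[0,T]\to\mathbb R^r$,*

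$$\|\dot y-f(u,y)\|_\infty\le\delta, \tag{3.1}$$

$$\Big|p(t)-\nabla\phi(y(T))-\int_t^Tf_y(u,y)^\top p\,ds-\int_{(t,T]}g'(y)^\top d\eta\Big|\le\delta\quad\text{for all }t, \tag{3.2}$$

$$\|f_u(u,y)^\top p\|_\infty\le\delta, \tag{3.3}$$

$$\|\gamma-g(y)\|_{1,\infty}\le\delta,\qquad\gamma_i\le0,\quad d\eta_i\ge0,\quad\gamma_i\,d\eta_i=0,\qquad i=1,\dots,r. \tag{3.4}$$

The following estimate is proved in Section 5.

PROPOSITION 3.2. *There are $\varepsilon_0,C_0>0$ such that every $\delta$-extremal with $D(X)\le\varepsilon_0$ satisfies $D(X)\le C_0\delta$.*

Suppose that $X(u,\mu)$ is bounded by a fixed constant. Then $y=y_k+O(\bar h)$ on $[t_k,t_{k+1}]$. Using (2.3) and summing (2.4), we see that

$$X(u,\mu)\text{ satisfies (3.1) and (3.2) with }\delta=O(\bar h). \tag{3.5}$$

**3.2. The perturbed problems.** Set $\hat u_k:=\bar u(t_k)$, $\hat\mu_k:=\bar\eta(t_k)-\bar\eta(t_{k-1})$, and $\hat X=(\hat u,\hat y,\hat p,\hat\eta):=X(\hat u,\hat\mu)$. We claim that, as $\bar h\to0$,

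$$D(\hat X)\to0,\qquad\|\hat y-\bar y\|_{1,\infty}\to0. \tag{3.6}$$

For $\hat u$ and $\hat\eta$, this follows from uniform continuity, since $\hat\eta=\bar\eta(t_k)$ on $[t_k,t_{k+1})$. For $\hat y$, it is the convergence of Euler's method. The costate $\hat p$ is bounded by the discrete Gronwall lemma, so (3.5) applies. Subtracting the costate equation (2.1) from (3.2), and using (1.1) and Gronwall's lemma, gives $\|\hat p-\bar p\|_\infty\to0$.

Next extend $\bar\gamma$ affinely to $t<0$ as a $C^1$ function, and set

$$\hat\gamma_i(t):=\max_{0\le s\le\bar h}\bar\gamma_i(t-s).$$

For small $\bar h$ we have $\hat\gamma\le0$, because $g(y_0)<0$. If $\hat\mu_{k,i}>0$, then $\bar\gamma_i$ vanishes somewhere in $(t_{k-1},t_k]$, so $\hat\gamma_i(t_k)=0$. Moreover, $\hat\gamma_i-\bar\gamma_i$ is the maximum of the functions $\bar\gamma_i(\cdot-s)-\bar\gamma_i$, which tend to $0$ in $C^1$ uniformly in $s$. Hence $\|\hat\gamma-\bar\gamma\|_{1,\infty}\to0$. Put

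$$a_k:=f_u(\hat u_k,\hat y_k)^\top\hat p_{k+1},\qquad b:=\hat\gamma-g(\hat y),\qquad\omega:=\max_k|a_k|+\|b\|_{1,\infty}.$$

By (3.6) and (2.1), $\omega\to0$ as $\bar h\to0$. No rate will be needed.

For $\theta\in[0,1]$, with states still given by (2.3), consider

$$(\mathcal P^\theta)\qquad\text{Minimize }\phi(y_N)-\theta\sum_kh_k\,a_k\cdot u_k\quad\text{subject to}\quad g(y_k)+\theta b(t_k)\le0,\quad k=1,\dots,N.$$

A Karush–Kuhn–Tucker (KKT) point is a pair $(u,\mu)$ with $u$ feasible and

$$f_u(u_k,y_k)^\top p_{k+1}=\theta a_k,\qquad\mu_k\ge0,\qquad\mu_k\cdot\big(g(y_k)+\theta b(t_k)\big)=0.$$

Thus $(\mathcal P^0)=(\mathcal P_d)$, and $(\hat u,\hat\mu)$ is a KKT point of $(\mathcal P^1)$. We abbreviate $D(X(u,\mu))$ to $D$.

LEMMA 3.3. *There is $C_1$ such that, for small $\bar h$, every KKT point of $(\mathcal P^\theta)$ with $D\le1$ gives a $\delta$-extremal with $\delta=C_1\bar h+\theta\omega$.*

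*Proof.* Conditions (3.1) and (3.2) follow from (3.5), and (3.3) follows from the KKT equation. Let $\gamma$ be the piecewise affine interpolant of $g(y)+\theta b$. It is nonpositive, since it is so at the nodes, and $\gamma_i\,d\eta_i=0$.

On each cell, $g(y)$ has a bounded second derivative, so it differs from its interpolant by $O(\bar h)$ in the norm $\|\cdot\|_{1,\infty}$. Interpolation does not increase $\|b\|_{1,\infty}$. This proves (3.4). □

We use two standard facts on $C^2$ nonlinear programs; see, e.g., [2]. A local solution at which the active constraints have independent gradients has a multiplier. A KKT point is a strict local solution if the Hessian of the Lagrangian is positive definite on the common kernel of the gradients of the constraints with positive multiplier.

LEMMA 3.4. *There is $\varepsilon_1>0$ with the following property. If $\bar h\le\varepsilon_1$ and $(u,\mu)$ is a KKT point of $(\mathcal P^\theta)$ with $D\le\varepsilon_1$, then the active constraints have independent gradients, and $u$ is a strict local solution.*

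*Proof.* Here $o(1)$ denotes quantities tending uniformly to $0$ with $\bar h+D$.

(a) The constraints at $t_{k+1}$ depend only on $u_0,\dots,u_k$, so the Jacobian of the active constraints is block triangular. If constraint $i$ is active at $t_{k+1}$, then $\bar\gamma_i(t_k)=o(1)$, and its row in the diagonal block is

$$h_kg_i'(y_{k+1})f_u(u_k,y_k)=h_k\big(E_i(t_k)+o(1)\big).$$

A linear relation among these rows, with unit coefficient vector $\lambda$, would give $\lambda\cdot M(t_k)\lambda=o(1)$. This contradicts Lemma 2.1.

(b) Let $v$ be piecewise constant on the mesh, with $\|v\|_2=1$. Let $z_0=0$ and $z_{k+1}=z_k+h_kf'(u_k,y_k)(v_k,z_k)$, and suppose that $g_i'(y_k)z_k=0$ whenever $\mu_{k,i}>0$. The Hessian of the Lagrangian in the direction $v$ is

$$\Omega^h(v)=\sum_kh_kH''[p_{k+1}](u_k,y_k)(v_k,z_k)^2+\sum_{k,i}\mu_{k,i}\,g_i''(y_k)(z_k)^2+\phi''(y_N)(z_N)^2.$$

The function $z=z[v]$ is bounded in $H^1$. By the discrete Gronwall lemma, $z_k=z(t)+o(1)$ for $t\in[t_k,t_{k+1}]$. The functions

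$$\psi_i:=g_i''(\bar y)(z)^2+K(G_iz)^2$$

are also bounded in $H^1$, and $g_i''(y_k)(z_k)^2=\psi_i(t_k)+o(1)$ when $\mu_{k,i}>0$. The total mass of $d\eta$ is bounded. Hence, by (1.1) and Lemma 2.3,

$$\Omega^h(v)=\Omega_K(v)+\int\psi\cdot d(\eta-\bar\eta)+o(1)\ge\beta+o(1).\qquad\square$$

**3.3. Proof of Theorem 2.4.** Let $\varepsilon:=\min(1,\varepsilon_0,\varepsilon_1)$. Take $\bar h$ so small that the two lemmas apply, $D(\hat X)\le\varepsilon$, and $C_0(C_1\bar h+\omega)<\varepsilon$. Set

$$\Theta:=\{\theta\in[0,1]\ ;\ (\mathcal P^\theta)\text{ has a KKT point with }D\le\varepsilon\}.$$

This set contains $1$. It is closed by compactness in finite dimension.

To see that it is open in $[0,1]$, let $(u,\mu)$ be such a point for $\theta\in\Theta$. By Lemma 3.3 and Proposition 3.2, in fact $D<\varepsilon$. By Lemma 3.4, $u$ is the only minimizer of $(\mathcal P^\theta)$ in some closed ball centred at $u$, and the active gradients are independent.

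As $\theta'\to\theta$, the implicit function theorem gives feasible points of $(\mathcal P^{\theta'})$ tending to $u$. So $(\mathcal P^{\theta'})$ has minimizers over the ball, and by compactness they tend to $u$. For $\theta'$ near $\theta$ they are interior to the ball, and their active constraints are among those active at $u$. By independence they have multipliers, which tend to $\mu$. Since $D$ is continuous in $(u,\mu)$, we get $\theta'\in\Theta$.

Therefore $\Theta=[0,1]$. At $\theta=0$ we obtain a KKT point of $(\mathcal P_d)$, which is a strict local solution by Lemma 3.4. Lemma 3.3 and Proposition 3.2 give $D\le C_0C_1\bar h$. □

*Remark.* Any short interval $[s,t]$ is a cell of a mesh with $\bar h=t-s$. So (2.5) shows that $\bar u,\bar p,\bar\eta$ are Lipschitz on $[0,T)$. Under the present hypotheses, this regularity, which goes back to Hager [8], is thus a consequence of the error estimate.

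## 4. A pointwise estimate

In this section $M$ is a constant matrix, and constants depend only on $r$ and $\kappa$.

LEMMA 4.1. *Let $M$ be a symmetric $r\times r$ matrix with eigenvalues in $[1/\kappa,\kappa]$, and let $\ell,\Lambda>0$. Let $e,\xi:[-\ell,\ell]\to\mathbb R^r$ be respectively Lipschitz and BV, with*

$$|e|\le\Lambda\ell,\qquad|\dot e-M\xi|\le\Lambda\ \text{ a.e.},\qquad e_i\,d\xi_i\ge0\ \text{ on }(-\ell,\ell),\quad i=1,\dots,r. \tag{4.1}$$

*Then $|\xi(0)|\le C_*\Lambda$, where $C_*$ depends only on $r$ and $\kappa$.*

*Proof.* We may take $\Lambda=1$. Let $w_1,\dots,w_r$ be the columns of $M^{1/2}$, and set

$$x(t):=M^{-1/2}e(0)+\int_0^tM^{1/2}\xi\,ds.$$

Then

$$|w_i\cdot x(t)-e_i(t)|\le|t|,\qquad\ddot x=\sum_iw_i\,d\xi_i. \tag{4.2}$$

If $\dot e=M\xi$ held exactly, we would have $x\cdot\ddot x\ge0$, and $|x|$ would be convex. We modify $|x|$ so that convexity survives the error term.

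For $S\subset\{1,\dots,r\}$, let $P_S$ be the orthogonal projection onto $\{w_i;\ i\in S\}^\perp$. With $c:=3\kappa$, define

$$V(t):=\max_S\Big(|P_Sx(t)|^2+c^{2|S|}t^2\Big)^{1/2},\qquad\text{so that}\quad|x(t)|\le V(t)\le|x(t)|+c^r|t|.$$

(a) *If $S$ attains the maximum at $t\ne0$ and $i\notin S$, then $w_i\cdot P_Sx(t)$ and $e_i(t)$ are nonzero and have the same sign.*

Let $k=|S|$. Comparing $S$ with $\emptyset$ gives $|x-P_Sx|\le c^k|t|$. Since $|w_i|\le\sqrt\kappa$, (4.2) yields

$$|w_i\cdot P_Sx-e_i|\le2\sqrt\kappa\,c^k|t|.$$

The vector $P_Sw_i$ has the form $M^{1/2}\lambda$ with $\lambda_i=1$, so $|P_Sw_i|^2\ge1/\kappa$. Comparing $S$ with $S\cup\{i\}$ gives

$$(c^2-1)c^{2k}t^2\le|P_Sx|^2-|P_{S\cup\{i\}}x|^2=\frac{(w_i\cdot P_Sx)^2}{|P_Sw_i|^2}\le\kappa\,(w_i\cdot P_Sx)^2.$$

As $c^2-1>4\kappa^2$, we get $|w_i\cdot P_Sx|>2\sqrt\kappa\,c^k|t|$. This proves (a).

(b) *$V$ is convex on $[-\ell,0]$ and on $[0,\ell]$.*

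Let $S$ attain the maximum at an interior point $s$ of one of these intervals, and set

$$\psi(t):=\frac{P_Sx(s)\cdot x(t)+c^{2|S|}st}{V(s)}.$$

By the Cauchy–Schwarz inequality, $\psi\le V$, with equality at $s$. Moreover,

$$V(s)\,\ddot\psi=\sum_{i\notin S}\big(w_i\cdot P_Sx(s)\big)\,d\xi_i\ge0\quad\text{near }s,$$

by (a), the continuity of $e$, and (4.1). So $V$ is touched from below at each interior point by a function that is convex near that point. Hence, for $\varepsilon>0$ and $l$ affine, $V+\varepsilon t^2-l$ has no interior local maximum. Thus $V+\varepsilon t^2$ lies below its chords, and (b) follows as $\varepsilon\to0$.

Since $V(0)\le C|e(0)|$ and $V(\pm\ell)\le C\ell$, we deduce from (b) and (4.2) that

$$|x(t)|+|e(t)|\le C\big(|e(0)|+|t|\big),\qquad|t|\le\ell. \tag{4.3}$$

(c) *Induction on $r$.*

If $e(0)=0$, then $M^{1/2}\xi(0)=\lim_{t\downarrow0}x(t)/t$ is bounded by (4.3), and we are done. Otherwise let $\tau:=|e(0)|\le\ell$, and replace $e(t),\xi(t)$ by $e(\tau t)/\tau,\ \xi(\tau t)$. The last two conditions in (4.1) are preserved. Now $|e(0)|=1$, and $|e|\le C$ on $[-1,1]$ by (4.3).

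With $\chi(t):=1-|t|$, integration by parts on $(-1,1)$ gives the Caccioppoli inequality

$$0\le\int_{-1}^1\chi^2e\cdot d\xi=-\int_{-1}^1\big(\chi^2\dot e+2\chi\dot\chi\,e\big)\cdot\xi\,dt\le-\kappa^{-1}\|\chi\xi\|_2^2+C\|\chi\xi\|_2.$$

So $\xi$ and $\dot e$ are bounded in $L^2(-\frac12,\frac12)$, and $|e(t)-e(0)|\le C|t|^{1/2}$ on that interval.

After relabelling, $|e_r(0)|\ge r^{-1/2}$. Hence $e_r$ does not vanish on $[-2d,2d]$, for some $d=d(r,\kappa)\in(0,\frac14)$. By (4.1), $\xi_r$ is monotone there. For $|t|\le d$, we therefore have $|\xi_r|\ge|\xi_r(t)|$ on one of the intervals $[t-d,t]$, $[t,t+d]$. The $L^2$ bound gives $|\xi_r|\le C$ on $[-d,d]$.

This settles the case $r=1$. If $r>1$, the first $r-1$ components of $e$ and $\xi$ satisfy (4.1) on $[-d,d]$, with $\Lambda=C$ and with a principal submatrix of $M$. The eigenvalues of this submatrix lie in $[1/\kappa,\kappa]$, so the induction hypothesis applies. □

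## 5. Stability analysis

We now prove Proposition 3.2. Let $X$ be a $\delta$-extremal with $D:=D(X)\le\varepsilon_0\le1$. We may assume $\delta<D$, since otherwise there is nothing to prove. Set

$$v:=u-\bar u,\quad z:=z[v],\quad\xi:=\eta-\bar\eta,\quad e:=\gamma-\bar\gamma,\quad\sigma:=\delta+D^2,\quad\rho:=\sqrt{\sigma D}.$$

Then $\sigma\le2D$, so $\sigma=O(\rho)$. Our aim is to show that $D=O(\rho)$.

**5.1. Linearization.** By (3.1), Taylor's formula and Gronwall's lemma,

$$\|y-\bar y-z\|_{1,\infty}=O(\sigma),\qquad\|y-\bar y\|_{1,\infty}=O(D). \tag{5.1}$$

Since $g''$ is locally Lipschitz, we have $\|g'(y)-G\|_{1,\infty}=O(D)$ and

$$\frac{d}{dt}\big(g(y)-g(\bar y)\big)=\dot G(y-\bar y)+G(\dot y-\dot{\bar y})+O(D^2).$$

With (3.4) and (5.1), this gives

$$\|e-Gz\|_{1,\infty}=O(\sigma). \tag{5.2}$$

Let $q$ solve the linearized costate equation

$$q(t)=\phi''(\bar y(T))z(T)+\int_t^T\big(A^\top q+H_{yu}v+H_{yy}z\big)ds+\int_{(t,T]}\Big(\sum_ig_i''(\bar y)z\,d\bar\eta_i+G^\top d\xi\Big). \tag{5.3}$$

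Subtract the costate equation (2.1) from (3.2), and write

$$g'(y)^\top d\eta-G^\top d\bar\eta=(g'(y)-G)^\top d\bar\eta+G^\top d\xi+(g'(y)-G)^\top d\xi.$$

By (1.1), the integral of the last term over $(t,T]$ is $O(D^2)$. Expanding the other terms shows that $p-\bar p$ satisfies (5.3) up to $O(\sigma)$. Gronwall's lemma, and then (3.3), give the uniform estimates

$$p-\bar p=q+O(\sigma),\qquad Rv+H_{uy}z+B^\top q=O(\sigma). \tag{5.4}$$

**5.2. Estimate in $L^2$.** Integrating $d(q\cdot z)$ and using (5.3) and (5.4), we get $\Omega(v)+\int Gz\cdot d\xi=O(\sigma D)$. By (5.2) and (1.1),

$$\Omega(v)+\int e\cdot d\xi=O(\sigma D).$$

On the support of $d\eta_i$ we have $e_i=-\bar\gamma_i\ge0$. On the support of $d\bar\eta_i$ we have $e_i=\gamma_i\le0$. Therefore

$$e_i\,d\xi_i=|e_i|\,(d\eta_i+d\bar\eta_i)\ge0. \tag{5.5}$$

Since $\|e\|_\infty=O(D)$, for small $\varepsilon_0$ we have

$$K(G_iz)^2\le2Ke_i^2+O(\sigma^2)\le|e_i|+O(\sigma^2).$$

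Lemma 2.3 and (5.5) now give $\beta\|v\|_2^2\le\Omega(v)+\int e\cdot d\xi+O(\sigma^2)=O(\rho^2)$. With (5.2), it follows that

$$\|v\|_2+\|z\|_\infty+\|e\|_\infty+\|\dot e\|_1=O(\rho). \tag{5.6}$$

**5.3. An equation for the multiplier.** Let $J(t):=\int_t^T|\xi|\,ds$. As in the classical alternative formulation of the optimality conditions [3], set $\tilde q:=q+G^\top\xi$. Integrating $G^\top d\xi$ by parts in (5.3), and using (5.6), we get

$$|\tilde q(t)|\le C\Big(\rho+J(t)+\int_t^T|\tilde q|\,ds\Big).$$

Since $J$ is nonincreasing, Gronwall's lemma gives $\tilde q(t)=O(\rho+J(t))$. By (5.4) and (5.2), for a.a. $t$,

$$v=R^{-1}E^\top\xi+O(\rho+J),\qquad\dot e=Ev+O(\rho)=ER^{-1}E^\top\xi+O(\rho+J). \tag{5.7}$$

To pass to the invertible matrix $M$ of (2.2), we show that

$$|\bar\gamma_i(t)|\,|\xi_i(t)|\le L\,J(t)+D\|e\|_\infty,\qquad t\in[0,T], \tag{5.8}$$

where $L>0$ is a Lipschitz constant of $\bar\gamma$. Put $\tau:=(|\bar\gamma_i(t)|-\|e\|_\infty)/L$. If $\tau\le0$, then (5.8) is clear.

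Suppose $\tau>0$. On the support of $d\xi_i$, either $\gamma_i$ or $\bar\gamma_i$ vanishes, so $|\bar\gamma_i|\le\|e\|_\infty$ there. Hence $\xi_i$ is constant on $[t,t+\tau)\cap[0,T]$, and the constant is $0$ if this set contains $T$. In either case $\tau|\xi_i(t)|\le J(t)$, which proves (5.8).

By (5.6)–(5.8), $\dot e=M\xi+O(\rho+J)$. Thus $|\xi|\le C(|\dot e|+\rho+J)$ by Lemma 2.1. Integrating, and using (5.6), gives $J(t)\le C\rho+C\int_t^TJ\,ds$. Hence $J=O(\rho)$, and

$$\dot e=M\xi+O(\rho)\quad\text{a.e.} \tag{5.9}$$

Also, by (5.1), (5.4), (5.6) and (5.7),

$$D\le C\big(\|\xi\|_\infty+\rho\big). \tag{5.10}$$

**5.4. Estimate in $L^\infty$.** Extend $e$, $\xi$ and $M$ to $\mathbb R$ by their values at $0$ and $T$. We have $\xi(T)=0$, and $\xi(0)=O(\rho)$ by (5.8), since $g_i(y_0)<0$. So (5.9) and the sign condition in (5.5) hold on all of $\mathbb R$.

By Lemma 2.1, the eigenvalues of $M(t)$ lie in a fixed interval $[1/\kappa,\kappa]$. Let $C_*$ be the corresponding constant of Lemma 4.1. Fix $\ell>0$, depending only on $M$, such that

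$$\|M(s)-M(t)\|\le\frac1{2C_*}\quad\text{for }|s-t|\le\ell.$$

For each $t$, apply Lemma 4.1 on $[t-\ell,t+\ell]$ with the constant matrix $M(t)$ and

$$\Lambda=C\rho+\frac{\|\xi\|_\infty}{2C_*}+\frac{\|e\|_\infty}{\ell}.$$

By (5.6), we obtain $|\xi(t)|\le\frac12\|\xi\|_\infty+O(\rho)$, and hence $\|\xi\|_\infty=O(\rho)$.

Now (5.10) reads $D\le C\sqrt{\sigma D}$, that is,

$$D\le C^2(\delta+D^2).$$

If $\varepsilon_0\le1/(2C^2)$, then $D\le2C^2\delta$. This proves Proposition 3.2 and completes the proof of Theorem 2.4. □

## REFERENCES

[1] J. F. Bonnans and A. Festa, *Error estimates for the Euler discretization of an optimal control problem with first-order state constraints*, SIAM J. Numer. Anal., 55 (2017), pp. 445–471. Numbering refers to the version hal-01093229v2.

[2] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[3] A. E. Bryson, W. F. Denham, and S. E. Dreyfus, *Optimal programming problems with inequality constraints*, AIAA J., 1 (1963), pp. 2544–2550.

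[4] R. Cibulka, A. L. Dontchev, and A. Y. Kruger, *Strong metric subregularity of mappings in variational analysis and optimization*, arXiv:1701.02078, 2017.

[5] A. L. Dontchev and W. W. Hager, *Lipschitzian stability for state constrained nonlinear optimal control*, SIAM J. Control Optim., 36 (1998), pp. 698–718.

[6] A. L. Dontchev and W. W. Hager, *The Euler approximation in state constrained optimal control*, Math. Comp., 70 (2001), pp. 173–203.

[7] P. Dupuis and H. Ishii, *On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications*, Stochastics Stochastics Rep., 35 (1991), pp. 31–62.

[8] W. W. Hager, *Lipschitz continuity for constrained processes*, SIAM J. Control Optim., 17 (1979), pp. 321–338.

[9] M. R. Hestenes, *Applications of the theory of quadratic forms in Hilbert space to the calculus of variations*, Pacific J. Math., 1 (1951), pp. 525–581.

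[10] N. A. Jork, N. P. Osmolovskii, and V. M. Veliov, *Strong metric (sub)regularity in optimal control*, arXiv:2409.19452, 2024.

[11] M. A. Krasnosel'skii and A. V. Pokrovskii, *Systems with Hysteresis*, Springer, Berlin, 1989.

[12] P. Krejčí, *Evolution variational inequalities and multidimensional hysteresis operators*, in Nonlinear Differential Equations, Res. Notes Math. 404, Chapman & Hall/CRC, Boca Raton, 1999, pp. 47–110.

[13] K. Malanowski, *Sufficient optimality conditions in stability analysis for state-constrained optimal control*, Appl. Math. Optim., 55 (2007), pp. 255–271.
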